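# The Two-Step Maximal Learning Rate of Deep ReLU Networks on One Example Is of Order (Depth × Width)$^{-27/38}$ at Fixed Aspect Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer, Hanin and Rolnick observed that the maximal initial learning rate of a deep ReLU network decays like $(\text{depth}\times\text{width})^{-\alpha}$ with $\alpha\approx0.7$, and asked where such an exponent could come from. We derive one for a stability criterion. We consider Kaiming-initialized networks with depth proportional to width and a frozen input layer, trained by gradient descent on one example. For the logistic loss, the largest learning rate at which two steps preserve the norms of all hidden layers up to a factor of two is of order $(\text{depth}\times\text{width})^{-27/38}$, where $27/38\approx0.71$. This is an upper bound for every larger number of steps. Neither the initial tangent kernel nor the stability of the first step predicts this threshold. The first step preserves the norms but switches off slightly more neurons than it switches on, which collapses the tangent kernel. The smaller second gradient then acts coherently across more layers. We give asymptotically exact formulas for both effects.

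## 1 Introduction

How large a learning rate can a newly initialized network tolerate? A quadratic model of the loss answers $2/\text{sharpness}$. For a ReLU network of depth $L$ and width $n$, this suggests the scale $1/(nL)$ (Karakida et al., 2019).

Iyer et al. (2023) measured something different. At fixed ratios $n/L\ge8$, their maximal initial learning rate on MNIST and CIFAR-10 scales as $(nL)^{-\alpha}$, with $\alpha$ between $0.69$ and $0.76$. They also saw the sharpness fall steeply as training began, and suggested that the two observations are related. They left the origin of the exponent open.

We prove that both phenomena occur, and are linked, in the first two steps of gradient descent. Our results concern one training example, a frozen input layer and $L$ proportional to $n$. Our contributions are the following.

- Theorem 1 shows that, for $(nL)^{-7/8+\delta}\le\eta=o((nL)^{-2/3})$, the first step leaves the output and all hidden norms asymptotically unchanged. It nevertheless divides the tangent kernel by a factor of order $(\eta\,(nL)^{7/8})^{4/5}$.
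- Theorem 2 computes the hidden norms after the second step, for $\eta$ between the orders $(nL)^{-3/4}$ and $(nL)^{-2/3}$. Their logarithms move by order $(\eta\,(nL)^{27/38})^{19/25}$, up to a vanishing error.
- Corollary 2 deduces that, for the logistic loss, the two-step maximal learning rate is of order $(nL)^{-27/38}$.

Our criterion is stability of the hidden layers, whereas Iyer et al. use validation accuracy. Section 5 discusses the difference.

## 2 Related Work

The maximal update approach of Yang and Hu (2021) sets the learning rate by the size of the feature updates. Jelassi et al. (2023) obtain the depth dependence $L^{-3/2}$ by expanding the first update to first order in $\eta$. Chizat and Netrapalli (2024) study infinitesimal steps, and Wu et al. (2026) carry a one-step criterion to other architectures. In our setting the first step is not the one that limits stability, even when it is computed exactly.

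The closest notion of stability is that of Haas et al. (2025). For cross-entropy and fixed depth, they show that activations stay of order one for any fixed number of steps up to $\eta\asymp n^{-1/2}$. Their threshold does not depend on the number of steps. Ours does, because the depth grows with the width.

Lewkowycz et al. (2020) describe the catapult phase above $2/\text{sharpness}$. Kalra and Barkeshli (2023) find experimentally that a phase of early sharpness reduction widens with depth, and analyze it in a shallow linear model. Theorem 1 proves a reduction of the tangent kernel in deep nonlinear networks. Roberts et al. (2022) point out that Taylor expansion in $\eta$ fails for ReLU, which is consistent with our fractional powers.

We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), the arc-cosine integrals of Cho and Saul (2009), and the log-normal description of proportional-depth networks (Hanin and Nica, 2020). The loss of criticality that we find is analogous to the ordered phase of Schoenholz et al. (2017). Li et al. (2021) identified a deficit of active neurons in residual networks at initialization.

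## 3 Preliminaries

### 3.1 Network and Training

Fix $x\in\mathbb R^{n_0}$ with $\|x\|^2=n_0$. The network has $L$ hidden layers of width $n$, no biases and a scalar output:
$$z^{(1)}=W^{(1)}x,\qquad h^{(\ell)}=(z^{(\ell)})_+,\qquad z^{(\ell+1)}=W^{(\ell+1)}h^{(\ell)},\qquad f=z^{(L+1)}.$$
The weights are independent $\mathcal N(0,2/\text{fan-in})$. Throughout, $n\to\infty$ and $n/L$ converges to a positive finite limit.

The loss $\mathcal L(f)$ is $C^1$, and $\mathcal L'$ has finitely many zeros. This covers the squared and logistic losses. We train $W^{(2)},\dots,W^{(L+1)}$ by gradient descent at rate $\eta$. Iyer et al. report that freezing $W^{(1)}$ leaves their measurements essentially unchanged.

Let $h^{(\ell)}_i$ and $f_i$ be the values after $i$ steps, and let $\mathcal K_i=\sum_{\ell\ge2}\|\nabla_{W^{(\ell)}}f_i\|_F^2$ be the tangent kernel. For the squared loss, $\mathcal K_i$ is the Gauss–Newton sharpness. We write $f=f_0$ and
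$$\chi=-\mathcal L'(f),\qquad \epsilon_\ell=\eta|\chi|\,\|\nabla_{W^{(\ell)}}f\|_F,\qquad s^*_\ell=\Big(\frac{3\pi^3}{2}\epsilon_\ell^2\Big)^{1/5},\qquad \theta=(\eta\sqrt n)^{2/5}.$$
The notation $X\asymp_PY$ means that $X/Y$ and $Y/X$ are bounded in probability. Lemma 1 gives $s_\ell^*\asymp_P\theta$, uniformly in $\ell$.

### 3.2 The Maximal Learning Rate over $T$ Steps

A run is *stable for $T$ steps* if $\frac12\le\|h_i^{(\ell)}\|/\|h_0^{(\ell)}\|\le2$ for all $\ell\le L$ and $i\le T$. Define
$$\eta_T^*=\sup\{\eta>0:\ \mathbb P(\text{the run at rate }\eta\text{ is stable for }T\text{ steps})\ge2/3\}.$$

## 4 Estimates for the First Two Steps

**Corollary 1 (Informal).** *For the logistic loss on one example, at a fixed ratio of width to depth,*
$$\ln\eta_2^*=-\tfrac{27}{38}\ln(\text{depth}\times\text{width})+O(1).$$

### 4.1 Formal Statements

All statements are in the setting of §3.1.

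**Theorem 1.** *Fix $\delta>0$ and let $n^{-7/4+\delta}\le\eta=o(n^{-4/3})$. Then $f_1-f\to0$ and $\max_\ell|\ln(\|h_1^{(\ell)}\|/\|h_0^{(\ell)}\|)|\to0$ in probability. Uniformly over $2\le\ell\le L-\theta^{-2}\ln^2n$,*
$$\|\nabla_{W^{(\ell)}}f_1\|_F^2=(1+o_P(1))\,\frac{3\pi^2f^2}{(s_\ell^*)^2}.$$
*Moreover, $\mathcal K_0\asymp_PnL$ and $\mathcal K_1/\mathcal K_0\asymp_P(\eta n^{7/4})^{-4/5}$.*

**Theorem 2.** *Let $n^{-3/2}\le\eta=o(n^{-4/3})$. Uniformly over $2\le\ell\le L$,*
$$\ln\frac{\|h_2^{(\ell)}\|}{\|h_0^{(\ell)}\|}=\operatorname{sign}(\chi f)\Big(\frac29\Big)^{1/5}|\eta\chi f|^{3/5}\sum_{j=2}^{\ell}(s_j^*)^{2/5}+o_P\big(1+n^{27/25}\eta^{19/25}\big).$$
*At $\ell=L$, the main term has absolute value $\asymp_Pn^{27/25}\eta^{19/25}$.*

Above the threshold, the second step therefore blows the activations up if $\chi f>0$ and shrinks them to zero if $\chi f<0$.

**Corollary 2 (Precise Statement of Corollary 1).** *Let $\mathcal L(f)=\ln(1+\exp(-f))$. There are $c,C>0$ such that, for all large $n$,*
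$$c\,(nL)^{-27/38}\le\eta_2^*\le C\,(nL)^{-27/38}.$$
*The upper bound holds for $\eta_T^*$ for every $T\ge2$, even if $T$ depends on $n$.*

In particular, $\eta_2^*$ exceeds $2/\mathcal K_0$ by a factor of order $(nL)^{11/38}$.

### 4.2 Proof Outline

The complete proofs are in the Appendix. They have five steps.

1. We represent three forward and two backward passes exactly, using five independent Gaussian vectors per layer (§A.1).
2. We follow the angle $s$ through which the first step turns the activations, and their displacement $a$ along the gradient. Flipped gates erase $a$ over about $1/s$ layers. Across depth, the pair settles at $s\asymp\theta$ and $a\asymp\theta^{3/2}$ (§A.2).
3. The displacement is supported on active neurons, so it can only switch neurons off. The active fraction drops by order $\theta^2$ (§A.3).
4. The second gradient therefore decays over about $\theta^{-2}$ layers, down to a floor imposed by homogeneity (§A.4).
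5. The second update obeys the recursion of step 2 at a smaller angle $\tilde\theta=n^{-1/5}\theta^{3/5}$. It is remembered for $1/\tilde\theta$ layers and changes the log-norm by order $L\eta/\tilde\theta$ (§A.5). The last few layers contribute $o(1)$ (§A.6). Solving $L\eta/\tilde\theta=1$ gives $\eta\asymp n^{-27/19}$.

## 5 Conclusion

We have derived a fractional learning-rate exponent from gradient descent at proportional depth and width, and traced it to an early collapse of the tangent kernel.

The result does not determine the accuracy-based learning rate of Iyer et al. We train on one example, and our lower bound covers two steps only. Their experiments use minibatches, many steps and depths up to 30, and give a smaller exponent on isotropic Gaussian data. The scales $n^{-4/3}$ and $n^{-27/19}$ also differ by only $n^{5/57}$, which is small at those sizes. The closeness of $27/38$ to the measured slopes is therefore suggestive, but it is not a confirmation. Matching lower bounds for $T\ge3$ and the extension to minibatches remain open.

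## Appendix A: Proofs

### A.1 Setup and Preparatory Lemmas

**Conventions.** We write $W,\tilde W,\hat W$ for the weights after zero, one and two steps, and similarly for $z,h,f,\chi$. Within layer $\ell$ we drop the index. A prime refers to layer $\ell+1$, and a subscript $-$ to layer $\ell-1$. Orthogonal projections are denoted by $P$ and $P^\perp$.

Put $\nu=n^{-1/2}$. The symbol $\tilde O$ hides a factor $n^{o(1)}$, and $X\ll Y$ means $|X|\le n^{-c}Y$ for a fixed $c>0$. We always have $\nu\ll\theta$.

Estimates are uniform in the layer. They hold on the event $\Omega_K$ of Lemma 1, outside an event of probability $o(1)$, with constants depending on $K$. Letting $K\to\infty$ gives the statements in probability.

**Gaussian conditioning.** Let $e,\tilde e$ be the unit vectors along $h,\tilde h$. Let $v,\tilde v$ be the unit vectors along $-\partial\mathcal L/\partial z$ and $-\partial\mathcal L/\partial\tilde z$. Let $D,\tilde D$ be the diagonal gate matrices. The updates are
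$$\tilde W=W+\epsilon\,ve_-^\top,\qquad \hat W=\tilde W+\tilde\epsilon\,\tilde v\tilde e_-^\top .$$
Write $\tilde h\propto e+s'\tau$ with $s'\ge0$ and a unit vector $\tau\perp e$. In the frozen layer, $s_2=0$ and $\tau_1=0$. Put $\Pi=P^\perp_{e,\tau}$ and $V=\operatorname{span}(v,\tilde v)$. Let $\hat v$ be the unit vector along $P_v^\perp\tilde v$, or zero if that vector vanishes.

A matrix with i.i.d. centered Gaussian entries acts independently on a given vector and on its orthogonal complement. Apply this along the five passes, in the order in which they are computed. Each pass queries the unrevealed block of $W$ in one direction determined by the past. Complete each answer with independent Gaussians in the missing directions.

This produces independent $\mathcal N(0,\frac2nI)$ vectors $Z_\ell,\xi_\ell,\zeta_\ell,\tilde\xi_\ell,\tilde\zeta_\ell$, each independent of everything computed before it. With $\bar\xi=P_e^\perp\xi$ and $\bar\zeta=P_v^\perp\zeta$,
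$$W=Ze_-^\top+v\bar\xi_-^\top+\bar\zeta\tau_-^\top+\hat v(\Pi_-\tilde\xi_-)^\top+P_V^\perp W\Pi_-,\tag{1}$$
and the last block sends $\hat h_-$ to $\|\Pi_-\hat h_-\|P_V^\perp\tilde\zeta$. We set $Z_1=\nu z^{(1)}$. In the output layer, $Z$ is a scalar, $v=\operatorname{sign}\chi$ and $\bar\zeta=0$.

Let $\rho=\|Z_+\|$, $\bar\beta=\|D\bar\xi\|$ and $u=v\cdot Z$. Then $\|h^{(\ell)}\|=\sqrt n\prod_{j\le\ell}\rho_j$, and backpropagation gives
$$\beta v=u'e+D\bar\xi,\quad \beta^2=u'^2+\bar\beta^2,\quad u=u'\rho/\beta,\quad \epsilon=\epsilon'\beta/\rho,\quad \epsilon u=\eta\chi f.\tag{2}$$

**Lemma 1.** *Let $\Omega_K$ be the event that all $|u_\ell|\le K\nu$, and that $|f|$, $|\chi|$, all $\epsilon_\ell/\theta^{5/2}$ and all products of consecutive $\rho$'s or consecutive $\bar\beta$'s lie in $[1/K,K]$. Then $\liminf_n\mathbb P(\Omega_K)\to1$ as $K\to\infty$. Over any interval $I$ of layers, $\ln\|h\|$ and $\ln\epsilon$ vary by $\tilde O(\nu\sqrt{|I|})$.*

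*Proof.* The pairs $(\rho,\bar\beta)$ are i.i.d. Given the binomial number $d$ of active neurons, $n\rho^2/2$ and $n\bar\beta^2/2$ are chi-squared with $d$ and $d-1$ degrees of freedom. After a negligible truncation, $\ln\rho$ and $\ln\bar\beta$ are $\tilde O(\nu)$ and have mean and variance $O(1/n)$. Kolmogorov's inequality bounds their partial sums by $O_P(1)$. Hoeffding's inequality bounds all interval sums by $\tilde O(\nu\sqrt{|I|})$.

Since $\beta\ge\bar\beta$, (2) gives $\max|u|=O_P(\nu)$, so $\ln(\beta/\bar\beta)=O_P(1/n)$. Finally, $f$ is conditionally Gaussian with variance $\asymp_P1$, and $\epsilon_{L+1}=\eta|\chi|\|h^{(L)}\|$. ∎

**Averages over neurons.** In a given layer, let $G_j=\sqrt n(Z_j,\xi_j,\zeta_j,\tilde\xi_j,\tilde\zeta_j)\sim\mathcal N(0,2I_5)$. Every vector $X$ below has coordinates $X_j=\nu\varphi_X(G_j)$. Here $\varphi_X$ is linear on each cell of an arrangement of boundedly many hyperplanes, and its coefficients are random. Define
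$$[X]=\sup_{\|G\|\le\ln n}|\varphi_X(G)|,\qquad\langle X,Y\rangle=\mathbb E\,\varphi_X(G)\varphi_Y(G),$$
with the coefficients held fixed. We call $\langle X,Y\rangle$ the *Gaussian value* of $X\cdot Y$.

**Lemma 2.** *Suppose that, in the ball $\|G\|\le\ln n$, the product $\varphi_X\varphi_Y$ vanishes outside a set of Gaussian measure at most $p$, where $p\ge1/n$. Simultaneously for all such $X,Y$,*
$$X\cdot Y=\langle X,Y\rangle+\tilde O(\nu\sqrt p\,[X][Y])=\tilde O(p[X][Y]).$$
*The fraction of the $G_j$ in a cell of measure at most $p$ differs from that measure by $\tilde O(\nu\sqrt p)$.*

*Proof.* We use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). For a class of fixed VC dimension, it gives
$$|\mathbb P_nB-\mathbb PB|\le C\ln^2n\,\big(\sqrt{\mathbb PB/n}+1/n\big)$$
for all sets $B$ in the class, with probability at least $1-\exp(-\ln^2n)$. Apply it to the intersections of a cell, the ball and a level set of a quadratic form, and integrate over the level. All $G_j$ lie in the ball with high probability. The Gaussian tail outside it is smaller than any power of $n$ relative to the coefficients, and we suppress it. ∎

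For vectors $z,w$, put
$$\Delta(z,w)=(z+w)_+-z_+,\qquad R(z,w)=\Delta(z,w)-\mathbf 1_{z>0}w.$$
Coordinatewise, $0\le R\le|w|\mathbf 1_{|z|\le|w|}$. Also, $R$ is 1-Lipschitz in each argument, apart from a jump of size $|w|$ at $z=0$. Lemma 2 therefore gives the following rule.

**(P)** Suppose that $\varphi_z(G)$ has bounded density and $[w]=\tilde O(r)$. Change $z$ and $w$ by $\tilde O(\delta)$ in $[\cdot]$, where $1/n\le\delta\le r$. Then $X\cdot R$ changes by $\tilde O(r\delta[X])$, and $\|\Delta\|^2-\|\mathbf 1_{z>0}w\|^2$ changes by $\tilde O(r^2\delta)$.

The next lemma is deterministic. We will use it at three different scales.

**Lemma 3.** *Let $\theta\to0$, $\epsilon_\ell\asymp\theta^{5/2}$ and $\epsilon'/\epsilon=1+o(\theta)$. Put $s^*=(3\pi^3\epsilon^2/2)^{1/5}$ and $a^*=\pi\epsilon/s^*$. Let sequences $a\in\mathbb R$ and $s\ge0$ start from $a=o(\theta^{3/2})$, $s=o(\theta)$. Suppose that for each fixed $B$, for as long as $|a|\le B\theta^{3/2}$ and $s\le B\theta$,*
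$$a'=a+\epsilon-\frac{as}\pi+o(\theta^{5/2}),\qquad s'^2=s^2+a^2-\frac{2s^3}{3\pi}+o(\theta^3).\tag{3}$$
*Then $a=O(\theta^{3/2})$ and $s=O(\theta)$ throughout. For each $\delta>0$, both $a/a^*$ and $s/s^*$ stay within $\delta$ of $1$ after $O_\delta(1/\theta)$ layers.*

*The two $O$-bounds persist if $a\ge0$ and the first relation is replaced by $a'\le a+\frac13(\epsilon-as/\pi)+o(\theta^{5/2})$.*

*Proof.* Put $A=a/a^*$ and $S=s/s^*$. On compact sets, the increment of $(A,S^2)$ is
$$\frac{s^*}\pi\Big[\big(1-AS,\ \tfrac23(A^2-S^3)\big)+o(1)\Big].$$
Let $U(A)=\frac13(A-1)^2(A+2)$ and $\mathcal V=U(A)+\frac12(S-1)^2(2S+1)$. This function is $C^1$ in $(A,S^2)$, and its increment is
$$\frac{s^*}\pi\Big[-S(A-1)^2(A+1)-(S-1)(S^3-1)+o(1)\Big].$$
The orbit starts in the compact set $\{A\ge-\frac12,\ \mathcal V\le3\}$. There the leading term is negative except at $(1,1)$, and $A$ increases whenever $A\le0$. So the orbit stays in this set. Outside any neighbourhood of $(1,1)$, $\mathcal V$ falls by a constant times $\theta$ per layer. This proves the first part.

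For the variant, replace $U(A)$ by the nondecreasing $C^1$ function $3U(\max(A,1))$. For $A\ge1$, the same expression bounds the increment from above. For $A\le1$, the leading term is $(S-1)(A^2-S^3)$, which is negative when $\mathcal V\ge1$. ∎

### A.2 The First Step

Put $a=\epsilon+s\,\bar\xi_-\cdot\tau_-$, so that $(a_2,s_2)=(\epsilon_2,0)$. By (1),
$$\tilde z=(e_-\cdot\tilde h_-)(Z+w),\qquad w=av+s\bar\zeta.$$
Let $\Delta=\Delta(Z,w)$, $R=R(Z,w)$ and $m=(e\cdot\tilde h)/(e_-\cdot\tilde h_-)$. Using (2) and $v\cdot w=a$, we obtain the exact relations
$$m=\rho+e\cdot w+e\cdot R,\qquad ms'\tau=P_e^\perp\Delta,\qquad m(a'-\epsilon')=\beta a-u'e\cdot w+\bar\xi\cdot R.\tag{4}$$

Let $r^2=a^2+s^2$, $\psi=\arctan r$ and $w_0=aD\xi+s\zeta$. Each of $[v-D\xi]$, $[\bar\xi-\xi]$ and $[\bar\zeta-\zeta]$ is $\tilde O(\nu)$. Hence $[w-w_0]=\tilde O(\nu r)$.

A coordinate of $w_0$ is Gaussian with relative scale $r$ where $Z>0$, and $s$ elsewhere. Gates therefore flip on planar wedges of angles $\psi$ and $\arctan s$. With $w_0$ in place of $w$, polar coordinates give
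$$\langle Z_+,R\rangle=\frac{r-\psi}\pi,\quad\langle\xi,R\rangle=-\frac{a\psi}\pi,\quad\langle\Delta,\Delta\rangle=r^2-\frac{2r^2\psi}\pi+J(r)+J(s),\tag{5}$$
where $J(r)=((1+r^2)\arctan r-r)/\pi=2r^3/(3\pi)+O(r^5)$.

Put $\bar r=\min(1,\max(r,\nu))$. The support of $R$ has measure $\tilde O(\bar r)$, and $\sqrt n|Z_j|=\tilde O(\bar r)$ on it. Also, $e\cdot w=au/\rho+s\,e\cdot\bar\zeta=\tilde O(\nu r)$. Lemma 2 and (4) now give
$$\begin{aligned}
m&=\rho+e\cdot w+\frac{r-\psi}{\pi\rho}+\tilde O(\nu r\bar r^{3/2}),\\
m(a'-\epsilon')&=a(1-\psi/\pi)+\tilde O(\nu|a|+\nu r\bar r^{1/2}),\\
s'^2&=r^2-\frac{4r^3}{3\pi}+\frac{2s^3}{3\pi}+O(r^5)+\tilde O(\nu r^2)\qquad(r\le1).
\end{aligned}\tag{6}$$

Suppose that $\theta\to0$. Since $\nu\ll\theta$ and $|r-s|\le|a|$, these relations imply (3). Thus Lemma 3 applies to $(a,s)$.

The terms $s\,e\cdot\bar\zeta/\rho$ are conditionally Gaussian martingale differences with variance $O(\theta^2/n)$. Summing $\ln(m/\rho)$ yields
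$$\ln\frac{\|\tilde h^{(\ell)}\|}{\|h^{(\ell)}\|}=\sum_{j=2}^\ell\Big(\frac{s_j^3}{3\pi}+o(\theta^3)+O(\nu\theta^{3/2})\Big)+\tilde O(\theta).\tag{7}$$
In the output layer,
$$\tilde f=(1+o(1))\frac{\|\tilde h^{(L)}\|}{\|h^{(L)}\|}\Big(f+\operatorname{sign}(\chi)\,a_{L+1}\|h^{(L)}\|\Big).\tag{8}$$

**Standing assumption for §§A.3–A.6.** We take $\theta=O(n^{-1/3})$, so that $\theta^{3/2}=O(\nu)$. By (7) and (8), $\tilde f=O(1)$ and $\|\tilde h\|\asymp\sqrt n$. Both $\|\tilde h\|$ and $s^*$ vary by a factor $1+o(1)$ over intervals of length $\ll n$. We restrict to the event that $|\tilde f|$ and $|\tilde\chi|$ exceed a positive constant.

### A.3 The Gates and the Linearized Recursion

Let $E=\tilde D-D$, and let $\phi=\frac2n\operatorname{tr}\tilde D$ be twice the active fraction after one step.

**Lemma 4.** *We have $\phi=1+\tilde O(\nu)$. Uniformly over intervals $I$,*
$$\sum_{\ell\in I}(\phi_\ell-1)=-\sum_{\ell\in I}\frac{(s_\ell^*)^2}{3\pi^2}+o(1+\theta^2|I|).$$

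*Proof.* Replacing $w$ by $w_0$ changes a fraction $\tilde O(\nu\theta)\ll\theta^2$ of the gates. Let $\phi^0(a,s)$ be the resulting value of $\phi$. For fixed $(a,s)$, the wedge computation gives
$$\mathbb E\phi^0=1-(\arctan r-\arctan s)/\pi.$$
This is $1+O(|a|)$, so Lemma 2 gives the first claim. Once $\ell\theta\to\infty$, we have $r-s\sim a^2/(2s)\sim(s^*)^2/(3\pi)$. The first $\theta^{-1}\ln n$ layers contribute $o(1)$ in total.

It remains to bound the sum of $\phi^0-\mathbb E\phi^0$ over $I$ by $\tilde O(\nu\sqrt{|I|})=o(1+\theta^2|I|)$. This sum is not a martingale, because $(a,s)$ depends on later layers through $\epsilon$.

By (2), $\epsilon'^2\bar\beta^2=\epsilon^2\rho^2-(\eta\chi f)^2$. Together with (2) and (4), this expresses $(a_\ell,s_\ell)$ as a measurable function of $(f,\epsilon_2)$ and the triples $(Z_j,\xi_j,\zeta_j)$ with $2\le j<\ell$. Extend this function arbitrarily where it is undefined. If deterministic values are substituted for $(f,\epsilon_2)$, the sum becomes a martingale with sub-Gaussian increments of scale $\nu$. The desired bound then fails with superpolynomially small probability, uniformly in those values.

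Now condition on the triples with $2\le j\le L$. On $\Omega_K$, outside a negligible event, $(f,\rho_1^2)$ has density $O(n)$. For fixed $f$, the quantity $\epsilon_2^2/\theta^5$ is affine in $\rho_1^2$, with slope $\chi^2\prod_{j=2}^L\bar\beta_j^2\asymp1$. So $(f,\epsilon_2^2/\theta^5)$ has conditional density $O(n)$ on a bounded set. By Fubini's theorem, using the true values multiplies the failure probability by at most $O(n)$. ∎

Define $\omega=|a|/r$, $\kappa=1+\omega^2/\theta$, $\Lambda=\operatorname{diag}(1,\sqrt{s^*/\pi})$ and
$$\mathsf T=\begin{pmatrix}\bar\xi\cdot\tilde Dv&\bar\xi\cdot\tilde D\bar\zeta\\ \tau\cdot\tilde Dv&\tau\cdot\tilde D\bar\zeta\end{pmatrix},\qquad M=\Lambda'\mathsf T\Lambda^{-1}.$$

**Lemma 5.** *There are constants $B_0,c>0$ with the following properties. For $\ell\ge B_0/\theta$, we have $\kappa=O(1)$ and $\|M\|\le1-c\theta$. Over the earlier layers, $\sum\kappa=\tilde O(1/\theta)$ and $\prod\max(1,\|M\|)=n^{o(1)}$. In all layers,*
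$$\|\tilde D\bar\xi\|^2,\ \|\tilde D\bar\zeta\|^2=1+O(\theta),\qquad\bar\xi\cdot\tilde D\tau=O(\omega)+\tilde O(\theta),\qquad\|\Pi\tilde D\bar\zeta\|^2=O(\theta\kappa).\tag{9}$$

*Proof.* By (4) and (6), $s'=r(1+O(\theta))$ and $[\tau-\Delta/s']=\tilde O(\nu)$. In particular, $[\tau]=\tilde O(1)$. By (2),
$$\mathsf T_{11}=1+\tilde O(\nu)+\bar\xi\cdot Ev,\qquad\mathsf T_{12}=-u'e\cdot\bar\zeta+\bar\xi\cdot E\bar\zeta.$$
Replace $w,v,\bar\xi,\bar\zeta$ by $w_0,D\xi,\xi,\zeta$. The derivatives of $R$ in $(a,s)$ are then $(ED\xi,E\zeta)$, and those of $\Delta$ are $(\tilde DD\xi,\tilde D\zeta)$. So the Gaussian values we need are derivatives of (5). Products containing $E$ have error $\tilde O(\nu\theta^{1/2})$, and the entries in the second row have error $\tilde O(\nu)$. Thus
$$\begin{aligned}
\mathsf T_{11}&=1-\frac{r+a^2/r}\pi+o(\theta),&\mathsf T_{12}&=-\frac{as}{\pi r}+o(\theta^{3/2}),\\
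\mathsf T_{21}&=\frac a{s'}+O(\theta),&\mathsf T_{22}&=\frac s{s'}\Big(1-\frac{2r-s}\pi\Big)+o(\theta).
\end{aligned}$$
When $\ell\theta\to\infty$, Lemma 3 and (3) give $s'/s=1+o(\theta)$. Hence
$$M=\Big(1-\frac s\pi\Big)I+\frac a{\sqrt{\pi s}}\begin{pmatrix}0&-1\\1&0\end{pmatrix}+o(\theta).$$
The antisymmetric part has size $O(\theta)$, so it changes the norm by $O(\theta^2)$. Also $\omega^2=O(\theta)$. This proves the first claim.

For $3\le\ell<B_0/\theta$,
$$\omega^2=1-s^2/r^2\le\ln(s'^2/s^2)+O(\theta).$$
Since $s_3\asymp\theta^{5/2}$, telescoping gives $\sum\omega^2=O(\ln n)$. In these layers $\|M\|\le1+O(\theta+\omega\theta^{1/2})$. By Cauchy–Schwarz, the product is at most $\exp O(\sqrt{\ln n})$.

The first estimate in (9) follows from Lemma 2, since the flipped gates contribute $O(r)$ to the Gaussian value. For the second, $(I-\tilde D)\tau$ is supported on flipped gates, and $\bar\xi\cdot\tau=(a'-\epsilon')/s'$. For the third, $\|\Pi\tilde D\bar\zeta\|^2\le\|\tilde D\bar\zeta\|^2-\mathsf T_{22}^2$. ∎

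We will also use the following consequence of Lemma 2:
$$X\cdot Ee,\ \ X\cdot EZ=\tilde O(\theta^2[X]).\tag{10}$$

### A.4 The Second Gradient

Let $b=\operatorname{sign}(\tilde\chi)\,\partial\tilde f/\partial\tilde z$ and $N=\|b\|^2$, so that $b=\sqrt N\tilde v$. Put
$$p=v\cdot b,\qquad q=\bar\zeta\cdot b,\qquad\mathbf p=\Lambda^{-1}(p,q).$$
Euler's identity gives $k:=\tilde e\cdot b=\operatorname{sign}(\tilde\chi)\tilde f/\|\tilde h\|$, so $|k|\asymp\nu$. Set
$$\lambda=\nu\theta^{-1/2},\qquad L_0=L-\lceil\theta^{-2}\ln^2n\rceil,\qquad L_1=L-\lceil2\theta^{-1}\ln^2n\rceil.$$

**Lemma 6.** *In all layers,*
$$|\mathbf p|\le\tilde O(\lambda)\big(\sqrt N+\nu/\theta\big)+C\exp(-c\theta(L-\ell)),\tag{11}$$
*and $N=O(\exp(-c\theta^2(L-\ell))+\nu^2/\theta^2)$. For $\ell\le L_1+1$, we have $N\ge c\nu^2\min(L-\ell,\theta^{-2})$. For $\ell\le L_0+1$,*
$$N=(1+o(1))\,3\pi^2k^2/(s^*)^2,\qquad N/N'=1+\tilde O(\nu).\tag{12}$$

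*Proof.* Condition on the first three passes. By (1), $b=\tilde Dg$, where
$$g=\tilde W'^\top b'=\bar g+\sigma\Pi\tilde\xi,\qquad\bar g=(g\cdot e)e+p'\bar\xi+q'\tau,\qquad\sigma^2=N'-p'^2.\tag{13}$$
The vector $\tilde\xi$ is independent of $\bar g$ and $\sigma$. The identity $g\cdot\tilde e=k$ gives
$$g\cdot e=k\sqrt{1+s'^2}-s'q'-(a'-\epsilon')p'=(1+o(1))k+O(\theta^{3/2}|\mathbf p'|).$$

*The overlaps.* By (10), both $v\cdot\tilde De$ and $\bar\zeta\cdot\tilde De$ are $\tilde O(\nu)$. Taking inner products of $b$ with $v$ and $\bar\zeta$ gives
$$\mathbf p=(M^\top+o(\theta))\mathbf p'+\tilde O(\lambda\nu)+\sigma\Lambda^{-1}\big(\tilde\xi\cdot\Pi\tilde Dv,\ \tilde\xi\cdot\Pi\tilde D\bar\zeta\big).$$
The matrix and the forcing term are fixed by our conditioning. By (9), the last term is conditionally Gaussian with variance $O(\nu^2\kappa\sigma^2)$.

Projecting $b$ off $v$ and $\tilde D\bar g$ shows that $N\ge\sigma_-^2\ge(\phi-\tilde O(\nu))\sigma^2$. Therefore $\sigma_j^2\le\exp(o(\theta)(j-\ell+1))N_\ell$ for $j\ge\ell$.

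Unroll the recursion from $|\mathbf p_{L+1}|=1$ and apply Lemma 5. The forcing contributes $\tilde O(\lambda\nu/\theta)$. The noise is a martingale with predictable variance $\tilde O(\lambda^2N_\ell)$. Apply the Gaussian martingale tail bound on each of the $O(n)$ relevant dyadic ranges of this variance. This proves (11).

*The norm.* Expanding $\|\tilde Dg\|^2$ gives
$$N=\gamma N'+\|\tilde D\bar g\|^2-p'^2\|\tilde D\Pi\tilde\xi\|^2,\qquad\gamma=\|\tilde D\Pi\tilde\xi\|^2+\frac{2\sigma}{N'}\,\tilde D\bar g\cdot\Pi\tilde\xi.$$
By (9) and (10), the terms following $\gamma N'$ sum to $(1+o(1))k^2+O(\theta\kappa|\mathbf p'|^2)$. Inserting (11),
$$N=\big(\gamma+\tilde O(\nu^2\kappa)\big)N'+(1+o(\kappa))k^2+O\big(\theta\exp(-c\theta(L-\ell))\big).\tag{14}$$

The conditional mean of $\gamma$ is $\phi+O(1/n)$. Since $\sigma\|\bar g\|=O(N')$, its fluctuation is subexponential with scale $O(\nu)$. By the martingale Bernstein inequality and Lemma 4, the product of the coefficients of $N'$ over an interval $I$ is
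$$\exp\Big(-\sum_{\ell\in I}\frac{(s_\ell^*)^2}{3\pi^2}+o(1+\theta^2|I|)\Big).$$

Unrolling (14) from $N_{L+1}=1$ gives the upper bound. For the lower bound, unroll from layer $L-\lceil\theta^{-1}\ln^2n\rceil$, using $N\ge0$ there. Below that layer, the last term of (14) is negligible.

For $\ell\le L_0+1$, the contribution from the output is superpolynomially small. Both $k$ and $s^*$ are asymptotically constant over $\theta^{-2}\ln^2n$ layers, so the remaining geometric sum gives the first part of (12). The first $B_0/\theta$ layers contribute only $\tilde O(k^2/\theta)$. The second part of (12) now follows from (14). ∎

### A.5 The Second Step up to Layer $L_0$

Put $\tilde\theta=(\eta/\theta)^{2/5}=\nu^{2/5}\theta^{3/5}$. We use the scale relations
$$\nu\ll\tilde\theta\ll\theta,\qquad\theta=O(\lambda),\qquad\lambda\ll\tilde\theta^{1/2},\qquad\theta^2\ll\tilde\theta^{3/2}.$$
Let $\ell\le L_0$ and $\tilde g=g/\sqrt{N'}$. Lemma 6 and (13) give
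$$\tilde\epsilon\sim\frac{\sqrt3\pi\,\eta|\tilde\chi\tilde f|}{s^*}\asymp\tilde\theta^{5/2},\qquad\frac{\tilde\epsilon'}{\tilde\epsilon}=1+\tilde O(\nu),\qquad\tilde e\cdot\tilde v\sim\operatorname{sign}(\tilde\chi\tilde f)\frac{s^*}{\sqrt3\pi},\tag{15}$$
$$v\cdot\tilde v,\ \ [\tilde g-\tilde\xi],\ \ [\tilde v-\tilde D\tilde\xi],\ \ [\hat v-\tilde D\tilde\xi]=\tilde O(\lambda),\qquad\bar\zeta\cdot\tilde v=\tilde O(\nu).\tag{16}$$

Write $\hat h_-\propto\tilde e_-+t$ with $t\perp\tilde e_-$, and define
$$\tilde s=\|t\|,\qquad\tilde Z=\tilde W\tilde e_-=\frac{Z+w}{\sqrt{1+s^2}},\qquad\tilde w=\tilde Wt+\tilde\epsilon\tilde v,\qquad\tilde a=\tilde v\cdot\tilde w.$$
Let $\tilde\Delta=\Delta(\tilde Z,\tilde w)$, $\tilde R=R(\tilde Z,\tilde w)$, $\tilde\rho=\|\tilde Z_+\|$ and $\tilde m=\tilde\rho+\tilde e\cdot\tilde\Delta$. As in (4), we have the exact relations
$$\tilde mt'=P_{\tilde e}^\perp\tilde\Delta,\qquad\tilde m(\tilde a'-\tilde\epsilon')=\sqrt{N/N'}\,\tilde a+\tilde g\cdot\tilde R-(\tilde g\cdot\tilde e)(\tilde e\cdot\tilde\Delta).\tag{17}$$
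The interaction with the first step is measured by
$$\mu_1=\bar\xi_-\cdot t,\qquad\mu_2=\tau_-\cdot t,\qquad\boldsymbol\mu=\Lambda(\mu_1,\mu_2).$$

**Lemma 7.** *For $\ell\le L_0$, we have $|\boldsymbol\mu|\ll\tilde\theta^{3/2}$, and $(\tilde a,\tilde s,\tilde\epsilon)$ satisfies the hypotheses of Lemma 3 at scale $\tilde\theta$.*

*Proof.* At layer 2, $t=0$ and $\tilde a=\tilde\epsilon$. Suppose that $|\tilde a|\le B\tilde\theta^{3/2}$, $\tilde s\le B\tilde\theta$ and $|\boldsymbol\mu|\le\tilde\theta^{3/2}$ up to the current layer.

*The form of $\tilde w$.* Since $t\perp\tilde e_-$, we have $e_-\cdot t=-s\mu_2$. By (1), $\tilde w=\mu_1v+\mu_2\bar\zeta+y$, where
$$y=-s\mu_2(Z+\epsilon v)+\tilde\epsilon\tilde v+\mu_3\hat v+\tilde\sigma P_V^\perp\tilde\zeta.$$
Here $\mu_3=\tilde\xi_-\cdot\Pi_-t$ and $\tilde\sigma^2=\tilde s^2-(1+s^2)\mu_2^2$.

Take the inner product with $\tilde v$, using (16) and $Z\cdot\tilde v=O(\theta)$. This gives $\mu_3+\tilde\epsilon=\tilde a+\tilde O(\lambda\tilde\theta^{3/2})$. Hence
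$$[\,y-\tilde a\tilde D\tilde\xi-\tilde\sigma\tilde\zeta+s\mu_2Z\,]=\tilde O(\nu\tilde\theta),\qquad v\cdot y=\tilde O(\nu\theta\tilde\theta).\tag{18}$$
The second bound uses the exact orthogonality of $v$ to $\hat v$ and $P_V^\perp\tilde\zeta$.

We have $\tilde e\cdot v=O(\theta)$ and $\Delta\cdot\bar\zeta=s+\tilde O(\theta^2)$. Since $\tilde e\propto Z_++\Delta$, it follows that $\tilde e\cdot(\bar\zeta-sZ)=e\cdot\zeta+\tilde O(\theta^2)$. Also $\tilde e\cdot\tilde R=\tilde O(\tilde\theta^3)$. Therefore
$$\tilde e\cdot\tilde\Delta=\tilde a\,\tilde e\cdot\tilde v+\mu_2\,e\cdot\zeta+\tilde\sigma\,\tilde e\cdot P_V^\perp\tilde\zeta+o(\theta\tilde\theta^{3/2})=\tilde O(\nu\tilde\theta).\tag{19}$$
In particular, $\tilde m=1+\tilde O(\nu)$.

*The recursion for $\boldsymbol\mu$.* Both $\bar\xi\cdot\tilde e$ and $\tau\cdot\tilde e$ are $O(\theta)$. By (17) and (19),
$$\tilde m\binom{\mu_1'}{\mu_2'}=\mathsf T\binom{\mu_1}{\mu_2}+\binom{\bar\xi\cdot(\tilde Dy+\tilde R)}{\tau\cdot(\tilde Dy+\tilde R)}+\tilde O(\nu\theta\tilde\theta).$$
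Products of $\tilde\xi$ or $\tilde\zeta$ with functions of $(Z,\xi,\zeta)$ have Gaussian value zero. Lemma 2, (2), (10) and (18) therefore give
$$\bar\xi\cdot\tilde Dy=(\beta v-u'e)\cdot y+\bar\xi\cdot Ey=\tilde O(\nu\theta^{1/2}\tilde\theta)\ll\theta\tilde\theta^{3/2},$$
$$\tau\cdot(\tilde Dy+\tilde R)=\tilde O(\nu\tilde\theta+\tilde\theta^2)\ll\theta^{1/2}\tilde\theta^{3/2}.$$

For $\bar\xi\cdot\tilde R$, replace $\bar\xi,\tilde Z,\tilde w$ by $\xi$, $Z+w_0$ and $\mu_2\zeta+\tilde\sigma\tilde\zeta$, and pass to the Gaussian value. By (P) and Lemma 2, this costs $\tilde O(\tilde\theta^{5/2})$. The Gaussian value would vanish if $a$ were zero.

Use the rescaled coordinates $G$, and condition on all of them except $Z$. The densities of $Z+w_0$ and $Z+s\zeta$ at a point $z$ differ by
$$O\big(|a\xi|+\mathbf 1_{|z-s\zeta|\le|a\xi|}\big).$$
This averages over $\zeta$ to $\tilde O(\omega)$. The integrand is $\tilde O(\tilde\theta)$ and is supported on $|z|=\tilde O(\tilde\theta)$. So the Gaussian value is $\tilde O(\tilde\theta^2\omega)$.

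Since $\omega\le\theta^{1/2}\kappa$, these bounds combine to
$$|\boldsymbol\mu'|\le(1+\tilde O(\nu))\|M\||\boldsymbol\mu|+n^{-c}\kappa\theta\tilde\theta^{3/2}.$$
Lemma 5 gives $|\boldsymbol\mu'|\ll\tilde\theta^{3/2}$, which closes the induction on $\boldsymbol\mu$.

*The recursion for $\tilde s$.* By (18) and Lemma 2,
$$\|\tilde D\tilde w\|^2=\tilde a^2+\tilde\sigma^2+\|\tilde D(\mu_1v+\mu_2(\bar\zeta-sZ))\|^2+\tilde O(\nu\tilde\theta^2).$$
By (9) and $v\cdot\tilde D\bar\zeta=v\cdot E\bar\zeta=\tilde O(\theta)$, the third term is $\mu_2^2+O(|\boldsymbol\mu|^2)$. Thus $\|\tilde D\tilde w\|^2=\tilde a^2+\tilde s^2+o(\tilde\theta^3)$.

Next, $[\tilde Z-Z-s\zeta]\ll\tilde\theta$ and $[\tilde w-\tilde s\tilde\zeta]\ll\tilde\theta$. Rule (P), Lemma 2 and the case $a=0$ of (5) give
$$\|\tilde\Delta\|^2-\|\tilde D\tilde w\|^2=-2\tilde s^3/(3\pi)+o(\tilde\theta^3).$$
With (17) and (19), this is the second relation in (3).

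*The recursion for $\tilde a$.* By (16), $\tilde g\cdot\tilde R=\tilde\xi\cdot\tilde R+\tilde O(\lambda\tilde\theta^2)$. Discard the error in (18) and pass to the Gaussian value, at a cost $o(\tilde\theta^{5/2})$. Integration by parts in $\tilde\xi$ shows that this value is
$$-2\tilde a\,\mathbb P(\tilde Z>0>\tilde Z+\tilde w)=-\tilde a\big(\tilde s/\pi+o(\tilde\theta)\big).$$
The equality uses the two replacements of the preceding paragraph. The last term in (17) is $\tilde O(\theta\nu\tilde\theta)\ll\tilde\theta^{5/2}$. This gives the first relation in (3). ∎

We now sum $\ln(\tilde m/\tilde\rho)$ using (19). Linearizing the logarithm costs $\tilde O(\nu^2\tilde\theta)\ll\theta\tilde\theta^{3/2}$ per layer. The third term of (19) is a martingale difference, with partial sums $\tilde O(\tilde\theta)$.

For the second term, split the layers beyond $B_0/\theta$ into blocks of length $\lceil1/\theta\rceil$. On each block, the recursion above shows that $\mu_2$ has supremum and total variation $O(\theta^{-1/2}\tilde\theta^{3/2})$. The variables $e\cdot\zeta$ are i.i.d. $\mathcal N(0,2/n)$, so their partial sums within a block are $\tilde O(\nu\theta^{-1/2})$. Summation by parts bounds the total by $\tilde O(n\nu\tilde\theta^{3/2})$. The first $B_0/\theta$ layers add $\tilde O(\nu\tilde\theta/\theta)$.

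All these errors are $o(n\theta\tilde\theta^{3/2})$. In the first term of (19), Lemma 3 gives $\tilde a\sim(2\pi^2/3)^{1/5}\tilde\epsilon^{3/5}$ outside $o(L)$ layers. With (15), we obtain, uniformly for $\ell\le L_0$,
$$\ln\frac{\|\hat h^{(\ell)}\|}{\|\tilde h^{(\ell)}\|}=\operatorname{sign}(\tilde\chi\tilde f)\Big(\frac29\Big)^{1/5}|\eta\tilde\chi\tilde f|^{3/5}\sum_{j=2}^\ell(s_j^*)^{2/5}+o(n\theta\tilde\theta^{3/2}).\tag{20}$$
Note that $n\theta\tilde\theta^{3/2}=n^{27/25}\eta^{19/25}$.

### A.6 The Last Layers

Near the output the two updates have comparable size, so we use a cruder argument.

**Lemma 8.** *If $\theta\ge n^{-2/5}$, then $\ln(\|\hat h^{(\ell)}\|/\|h^{(\ell)}\|)$ varies by $o(1)$ over $L_0\le\ell\le L$.*

*Proof.* We compare directly with the initial network, reusing the letters $t,y,w,\Delta,R,m$. Write $\hat h_-\propto e_-+t$ with $t\perp e_-$, and put $S=\|t\|$.

The total update has range in $V$ and norm $O(\theta^{5/2})$. By (1), $\hat z\propto Z+w$ with $w=Sy+d$. Here $y$ is a combination of $\zeta$ and $\tilde\zeta$ whose squared coefficients sum to one, and $d\in V$. With $\Xi=(\xi,\tilde\xi)$,
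$$A:=\|d\|\le\|\Xi_-^\top t\|+\tilde O(\nu S+\theta^{5/2}).$$
At layer $L_0$, the bounds on $a$, $\mu_1$ and $\mu_3$ give $S=O(\theta)$ and $A=O(\theta^{3/2})$. The following estimates hold while $A$ and $S$ are $o(1)$.

*The norm.* We have $m=\rho+e\cdot\Delta$ and $mt'=P_e^\perp\Delta$. Coordinatewise,
$$0\le(Z_j)_+R_j\le4d_j^2+4S^2y_j^2\mathbf 1_{|Z_j|\le2S|y_j|}.$$
Hence $m\ge1-\tilde O(\nu+A)$, and
$$|e\cdot\Delta|\le A\|P_Ve\|+\tilde O(\nu S+S^3+A^2).\tag{21}$$

*A bound for $A'$.* Put $Y=Z+Sy$. Lemma 2 gives $\Xi^\top(Y_+-Z_+)=\tilde O(\nu S)$. The vector $d$ is supported on neurons active under $D$ or $\tilde D$. Restricted to those with $Y_j>0$, the matrix $\Xi$ has norm at most $\Gamma+\tilde O(\nu)$, where
$$\Gamma^2=\min\{1,\ 1-\arctan(S)/\pi+\tilde O(\theta)\}.$$

Let $F=\{j:|Y_j|\le|d_j|\}$, and let $A_F$ be the norm of $d$ on $F$. For every $\delta\ge1/n$, we have $|F|/n\le\tilde O(\delta)+A_F^2/\delta^2$. So the restriction of $\Xi$ to $F$ has norm $\tilde O(A_F^{1/3}+\nu)$. Splitting into $F$ and its complement,
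$$\|\Xi^\top((Y+d)_+-Y_+)\|\le\Gamma\sqrt{A^2-A_F^2}+\tilde O(A_F^{4/3}+\nu A).$$
Maximizing over $A_F$ gives
$$A'\le\Gamma A+\tilde O\big(A^2+\nu(S+A)+\theta^{5/2}\big).\tag{22}$$

*Layers $L_0$ to $L_1$.* Here Lemma 6 gives $|\mathbf p|/\sqrt N=\tilde O(\nu/\theta)\ll1$. Using (13), $\tilde e\cdot\tilde v=k/\sqrt N$ and $\|e-\tilde e\|=O(\theta)$, we obtain
$$[d]=\tilde O(A),\qquad\|P_Vy\|=O(\theta^{1/2}),\qquad\|P_Ve\|=O\big(\theta+(L-\ell)^{-1/2}\big).$$

Set $\Theta=n^{-0.32}$, so that $\theta\ll\Theta$ and $\nu\ll\Theta^{3/2}$. Suppose that $A\le B\Theta^{3/2}$ and $S\le B\Theta$. The bounds just obtained give $\|Dw\|^2=S^2+A^2+o(\Theta^3)$. Rule (P), (5) and (22) then yield
$$S'^2=S^2+A^2-\frac{2S^3}{3\pi}+o(\Theta^3),\qquad A'\le A-\frac{AS}{3\pi}+o(\Theta^{5/2}).$$
Apply the last part of Lemma 3 with $\epsilon=\Theta^{5/2}$. It gives $A=O(n^{-0.48})$ and $S=O(n^{-0.32})$. The sum of (21) over these layers is
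$$\tilde O\big(n^{-0.48}\theta^{-1}+n^{-0.82}\theta^{-2}\big)=o(1).$$

*Layers $L_1$ to $L$.* There are $\tilde O(1/\theta)$ such layers. Let $A_0\asymp n^{-0.48}$ bound $A$ on entry, and suppose that $A\le2A_0$.

If $S\ge n^{0.01}\theta$, then (22) gives $A'\le(1-cS)A+\tilde O(\nu S)\le\max(A,A_0)$. Otherwise it gives $A'\le A+\tilde O(n^{0.01}\nu\theta)$. The total increase above $A_0$ is therefore $\tilde O(n^{-0.49})$, so $A\le2A_0$ throughout.

The triangle inequality and (5) give
$$S'\le S-cS^2+2A+\tilde O((\nu+A)S).$$
Thus $S=O(n^{-0.24})$. The sum of (21) over these layers is $\tilde O(n^{-0.48}/\theta)=o(1)$. ∎

### A.7 Completion of the Proofs

**Theorem 1.** The assumptions say that $\nu\ll\theta=o(n^{-1/3})$. By (7) and (8), the hidden norms change by a factor $1+o(1)$, and $\tilde f-f\to0$. Hence $\tilde\chi-\chi\to0$, and the standing assumption holds on $\Omega_K$.

Since $\|\nabla_{W^{(\ell)}}f_1\|_F^2=N_\ell\|\tilde h^{(\ell-1)}\|^2$, the gradient formula is (12). Summing (12) for a lower bound, and the general estimate of Lemma 6 for an upper bound, gives $\mathcal K_1\asymp n/\theta^2$. Lemma 1 gives $\mathcal K_0\asymp nL$. Finally, $1/(n\theta^2)=(\eta n^{7/4})^{-4/5}$. ∎

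**Theorem 2.** The condition $\eta\ge n^{-3/2}$ is $\theta\ge n^{-2/5}$. Combine Theorem 1, (20) and Lemma 8. The terms with $j>L_0$ are negligible because $L-L_0=o(L)$. ∎

**Corollary 2.** Take $\eta=c\,n^{-27/19}$. By Theorems 1 and 2, on $\Omega_K$ every logarithmic norm ratio is at most $C_Kc^{19/25}+o(1)$ in absolute value. Choosing $K$ large and then $c$ small proves the lower bound.

For the upper bound, suppose that $\eta n^{27/19}\to\infty$ along a subsequence on which two steps are stable with probability at least $2/3$. After passing to a further subsequence, one of three cases holds.

1. **$\theta=O(n^{-1/3})$.** For the logistic loss, $\chi>0$. On $\Omega_K\cap\{f>0\}$, (7), (8) and $a_{L+1}>0$ place $\tilde f$, and hence $\tilde\chi$, between positive constants. The standing assumption holds, so (20) tends to infinity at $\ell=L_0$. Since $\mathbb P(f>0)\to1/2$ and $K$ is arbitrary, the probability of stability is at most $1/2+o(1)$.

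2. **$\theta\to0$ and $n\theta^3\to\infty$.** Now $\nu\theta^{3/2}=o(\theta^3)$. So (7) tends to infinity at $\ell=L$, and the first step is unstable.

3. **$\theta$ is bounded below.** Then all $\epsilon_\ell\ge\epsilon_0$ for some $\epsilon_0>0$. The first line of (6) gives $m\ge c(1+r)$. The second gives $a\ge\epsilon_0/2$ in every layer, by induction. Hence $m/\rho\ge1+c$ in every layer, and the first step is unstable.

Each case contradicts the supposition. Thus $\eta_2^*\asymp n^{-27/19}\asymp(nL)^{-27/38}$. Stability for $T\ge2$ steps implies stability for two steps, so $\eta_T^*\le\eta_2^*$. ∎
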